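# Distributed Differential Privacy via Aggregation with Few Message Values: Exact Error Rates and the Price of Symmetry

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Summing randomized messages can amplify pure differential privacy, while shuffling single messages cannot. Wei et al. showed this with a symmetric randomizer that has four output values. We ask what accuracy such randomizers can reach. Each of $n$ users holds a bit and sends one of $k$ values, all using the same randomizer, and the analyzer estimates the number of ones from the sum. Fix $\varepsilon\le1$. With at most three real values the optimal mean square error is $\Theta(n)$, and with four it is $\Theta(\log n)$. For symmetric randomizers with $2p+2$ values it is exactly of the order of the $p$-fold iterated logarithm of $n$, even with arbitrary analyzers and sums in any abelian group. Symmetry, however, is not optimal. An asymmetric protocol with a nonlinear analyzer gains three logarithms for every five additional values, and reaches error $O(\log\log\log n)$ with seven. Without symmetry we prove that the error is at least of the order of the $(k-2)$-fold logarithm, which leaves a gap.

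***Index Terms*—** Differential privacy, aggregation model, privacy amplification, lower bounds

## I. INTRODUCTION

Counting is the simplest task for which trust matters in differential privacy (DP). A trusted curator counts $n$ bits under $\varepsilon$-DP with mean square error (MSE) $O(1/\varepsilon^2)$. In the local model the MSE is linear in $n$ [1]. Under pure DP, shuffling one message per user does not help [2].

Wei et al. [3] observed that an aggregator behaves differently. Their Theorem 7 takes a randomizer with outputs $\{-2,-1,1,2\}$ and shows that the sum is more private, in the pure sense, than a single message. The stated gain does not grow with $n$. Known pure-DP protocols whose error is independent of $n$ use at least of the order of $\log n$ message values [4]–[6].

This leaves a natural question. How accurate can a pure-DP aggregation protocol be with four values, and what does each further value buy? The randomizer of [3] is also symmetric, in that flipping the input reflects the output. Is anything lost by this?

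**Contributions.** We call message values *letters*, and write $\ell_0(n)=n$ and $\ell_{p+1}(n)=\max\{1,\ln\ell_p(n)\}$. All protocols have one round, and all users honestly run the same randomizer with private coins. Table I summarizes the results.

TABLE I: Optimal MSE for fixed $\varepsilon\in(0,1]$ and a fixed number of letters.

| Letters | Class of protocols | MSE | Theorems |
|---|---|---|---|
| 2 or 3 | real letters | $\Theta(n)$ | 5 |
| 4 | real letters | $\Theta(\log n)$ | 1, 3, 5 |
| $2p+2$, $p\ge1$ | symmetric, any abelian group | $\Theta(\ell_p(n))$ | 1, 3, 4 |
| $5g+2$, $g\ge1$ | real letters | $O(\ell_{3g}(n))$ | 2, 3 |
| $k\ge3$ | any abelian group | $\Omega(\ell_{k-2}(n))$ | 4 |

- We determine the optimal error of symmetric protocols for every fixed alphabet size. The bounds also match in $\varepsilon$, at $\Theta(\ell_p(n)/\varepsilon^2)$, when $n^{-1/4}\le\varepsilon\le1$. The lower bound allows biased and nonlinear analyzers.
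- We show that four letters already amplify pure DP from $\varepsilon_L$ to $O(\sqrt{e^{\varepsilon_L}\log n/n})$, when the latter is small. Two bits per user give MSE $O(\log n)$ at fixed $\varepsilon$. In the multi-message shuffle model, comparable accuracy requires $\Omega(\sqrt{\log n})$ bits in the worst case [4].
- We show that symmetry costs an unbounded number of logarithms. With $10j+2$ letters, the best symmetric protocol has MSE $\Theta(\ell_{5j}(n))$, while an asymmetric one has MSE $O(\ell_{6j}(n))$.

We do not determine the optimal error without symmetry for $k\ge5$.

## II. PRELIMINARIES

### A. Aggregation Model

**Definition 1** (following [3]). A *counting protocol* consists of a randomizer $R:\{0,1\}\to Y$, where $Y$ is a finite subset of an abelian group, and an analyzer that receives $S=\sum_{i=1}^nR(x_i)$. Both may depend on $n$ and $\varepsilon$. The protocol is $\varepsilon$-DP if changing one input changes the probability of each value of $S$ by a factor of at most $e^\varepsilon$. Its MSE is the largest, over datasets, expected squared error in estimating $\sum_ix_i$.

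We write $P_x$ for the law of $R(x)$ and $k=|Y|$. Every letter has positive probability under some input.

**Definition 2.** A protocol is *symmetric* if, for some group element $\sigma$, $R(1)$ has the law of $\sigma-R(0)$ and no letter $y$ equals its mirror image $\bar y=\sigma-y$.

### B. Histograms and Relations

Let $H\in\mathbb Z^Y$ be the histogram of the messages, and let $[y]$ be the unit vector of the letter $y$. A *relation* is a vector $u\in\mathbb Z^Y$ with $\sum_yu_y=0$ and $\sum_yu_yy=0$. Two histograms of the same size have the same sum exactly when they differ by a relation.

For a relation $u$, put $r_u(h)=\Pr[H=h+u]/\Pr[H=h]$. The map $h\mapsto h+u$ is injective and preserves the sum. Hence, for every $F\ge0$,
$$\mathbb E[r_u(H)F(H+u)\mid S]\le\mathbb E[F(H)\mid S].\tag{1}$$

We also use a known bound [7, Lemma 5.1]. Every protocol with MSE $V$ satisfies
$$n\sum_y\min\{P_0(y),P_1(y)\}\le4V.\tag{2}$$
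Indeed, for uniformly random inputs, the expected variance of the count given all messages is $\frac n2\sum_yP_0(y)P_1(y)/(P_0(y)+P_1(y))$.

## III. CONCRETE PROTOCOLS

Both of our protocols add rare, input-independent *decoy* letters to randomized response. Let $N=\lfloor n/2\rfloor+1$ and $\bar x=1-x$.

> **Randomizer** $R(x)$: Output a letter $y$ with probability $w_y/Z$. Here $w_x=N$, $w_{\bar x}=\lambda$, the decoy weights do not depend on $x$, and $Z$ is the total weight.
>
> **Aggregator:** Output the sum $S$.

### A. Ladder Protocol

Fix $p\ge1$. Put $L=\ell_p(n)$, $\tau=\varepsilon/10$, and
$$K_1=\lceil7L/\tau\rceil,\qquad K_i=\lceil6\ell_{p-i+1}(n)\rceil\quad(2\le i\le p),\qquad\lambda=K_1/\tau .$$
Let $m_0=1$ and $m_i=K_im_{i-1}$. For $1\le i\le p$, the letters $m_i$ and $1-m_i$ are decoys of weight $\rho_i$, where $\rho_1=1/L$ and $\rho_i=\rho_{i-1}/(2K_i^2)$. The protocol is symmetric and has $2p+2$ letters.

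> **Analyzer:** Output $Z(S-n\,\mathbb ER(0))/(N-\lambda)$.

### B. Block Protocol

Fix $g\ge1$ and a small $\tau>0$, and let $n$ be large. For $1\le i\le g$, put
$$a_i=\ell_{3(g-i)+1}(n),\qquad b_i=\ln a_i,\qquad L_i=\ln b_i .$$
Thus $a_g=\ln n$, $a_{i-1}=\ln L_i$ and $L_1=\ell_{3g}(n)$. Block $i$ has the following parameters, from which we drop the index.

- $m=\lceil L^2\rceil$ if $i>1$, and $m=\lceil L/\tau\rceil$ if $i=1$.
- $K$ is an integer in $[b^2,b^2+2m]$ with $2m\mid K+1$.
- $c=mc'$, where $c'$ is a prime in $[K^2,2K^2]$.
- $M=Q/q$. Here $q$ is a prime in $[a^2,2a^2]$, and $Q\in\{q^2+1,q^2+2,q^2+3\}$ is such that $c'$ divides neither $Q$ nor $KQ+q$.

The block has five decoys:
$$y_\pm=M\pm m\ \text{ and }\ y_0=-M\ \text{ of weight }m^{-2},\qquad z_\pm=-KM\pm c\ \text{ of weight }c^{-2}.$$
We take $\lambda=m_1/\tau$. There are $5g+2$ letters, and clearing denominators would make them integers.

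The sum has the form $S=H_1+\sum_i(W_iM_i+\Delta_i)$, where in each block
$$W=H_{y_+}+H_{y_-}-H_{y_0}-K(H_{z_+}+H_{z_-}),\qquad\Delta=m(H_{y_+}-H_{y_-})+c(H_{z_+}-H_{z_-}).$$
The $q_i$ are distinct primes and $q_i\nmid Q_i$, so the fractional part of $S$ determines every $W_i$ modulo $q_i$.

> **Analyzer:** Let $\hat W_i$ be the residue of $W_i$ modulo $q_i$ of least absolute value. Output $\big(Z(S-\sum_i\hat W_iM_i)-n\lambda\big)/(N-\lambda)$.

## IV. PRIVACY AMPLIFICATION

### A. Reduction to Conditional Means

Privacy follows if no value of the sum says much about the number of flipped bits.

**Lemma 1.** *Let $\lambda\le N$ and $\varepsilon\le1$. Suppose that for each $x\in\{0,1\}$, when exactly $N$ users take part and all hold $x$,*
$$\big|\mathbb E[H_{\bar x}/\lambda-H_x/N\mid S]\big|\le\varepsilon/2$$
*for every attainable $S$. Then the protocol for $n$ users is $\varepsilon$-DP.*

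*Proof.* Among the $n-1$ users on whom two neighboring datasets agree, some $N-1$ hold the same bit $x$. Keep them and the differing user. Adding the remaining messages is post-processing.

Changing one of the $N$ inputs from $x$ to $\bar x$ multiplies $\Pr[H=h]$ by
$$\frac1N\sum_yh_y\frac{P_{\bar x}(y)}{P_x(y)}=1+\Big(1-\frac\lambda N\Big)\Big(\frac{h_{\bar x}}\lambda-\frac{h_x}N\Big).$$
The likelihood ratio of $S$ is the conditional mean of this expression. It lies in $[1-\varepsilon/2,1+\varepsilon/2]\subset[e^{-\varepsilon},e^\varepsilon]$. ∎

In the rest of this section, $H$ and $S$ refer to these $N$ users.

### B. Ladder Protocol Analysis

Many copies of one letter can be traded for a single larger letter without changing the sum. This limits how many copies the analyzer can believe were sent. Write $\mu_y=\mathbb E[H_y\mid S]$.

**Lemma 2.** *If distinct letters $y,z,o$ satisfy $Ky=z+(K-1)o$ for an integer $K\ge2$, then*
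$$\mu_y\le K+w_y\Big(\frac{\mu_z}{w_z}\Big)^{1/K}\Big(\frac{\mu_o+K}{w_o}\Big)^{1-1/K}.$$

*Proof.* Let $A=(H_y-K)_+/w_y$ and $B=(H_o+K)/w_o$. Apply (1) with $u=[z]+(K-1)[o]-K[y]$ and $F(h)=h_z/w_z$. The multinomial formula gives $r_u(H)F(H+u)\ge A^K/B^{K-1}$, so $\mathbb E[A^K/B^{K-1}\mid S]\le\mu_z/w_z$. Hölder's inequality now gives
$$\mathbb E[A\mid S]\le(\mu_z/w_z)^{1/K}\,\mathbb E[B\mid S]^{1-1/K}.\qquad∎$$

**Theorem 1.** *Let $\varepsilon\le1$. The ladder protocol is $\varepsilon$-DP if $K_1/\tau\le N$. It remains so if $\lambda$ is replaced by any number in $[K_1/\tau,N]$.*

*Proof.* By symmetry take $x=0$. Put $\alpha=\mu_0/N\le1$ and $\beta=\mu_1/\lambda$. Lemma 2 applies to the identities
$$K_im_{i-1}=m_i+(K_i-1)\cdot0,\qquad K_i(1-m_{i-1})=(1-m_i)+(K_i-1)\cdot1 .$$

We first show by downward induction that $\mu_{m_i}\le126\,\ell_{p-i}(n)$ for $1\le i\le p$. For $i=p$ this holds because $\mu_{m_p}\le n$. Suppose it holds for some $i\ge2$, and write $K=K_i$. Then:

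- $\mu_{m_i}\le e^{6\ell_{p-i+1}(n)}\le e^K$;
- $\rho_{i-1}\rho_i^{-1/K}\le(2K^2)^{1/K}\le3$;
- $(\mu_0+K)/N\le2K$.

Lemma 2 gives $\mu_{m_{i-1}}\le(1+6e)K\le126\,\ell_{p-i+1}(n)$, as required.

In particular $\mu_{m_1}\le e^{6L}$, so $(\mu_{m_1}/\rho_1)^{1/K_1}\le e^\tau$. Apply Lemma 2 with $i=1$, and use $t^{1-1/K_1}\le t+1/K_1$. Each of $1/K_1$, $K_1/N$ and $K_1/\lambda$ is at most $\tau$, so
$$\beta\le\tau+e^\tau(\alpha+2\tau)\le\alpha+5\tau .$$

Thus $\beta\le2$, and $(\mu_1+K)/\lambda\le2K$ for all $K\ge2$. The same induction therefore works for the letters $1-m_i$, and it gives $\alpha\le\tau+e^\tau(\beta+2\tau)$. If $\beta\le1$ this is at most $\beta+5\tau$, and otherwise $\alpha<\beta$. Hence $|\beta-\alpha|\le5\tau=\varepsilon/2$, and Lemma 1 applies. ∎

The randomizer satisfies $\ln(N/\lambda)$-local DP, and $K_1/\tau\le710L/\varepsilon^2$. This gives the following.

**Corollary 1.** *Let $\varepsilon_L>0$ and $p\ge1$, and suppose that $\varepsilon_A=38\sqrt{e^{\varepsilon_L}\ell_p(n)/n}\le1$. There is a symmetric randomizer with $2p+2$ letters and local privacy parameter exactly $\varepsilon_L$ whose sum is $\varepsilon_A$-DP.*

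### C. Block Protocol Analysis

A ladder spends two letters on each scale. A block covers three scales, $m$, $c$ and $M$, with five letters, because a small jump can be made from large letters: $y_\pm+y_0=\pm m$.

Such a combination becomes unlikely when the observed sum indicates that many large letters were sent. In that case one of the pairs $y_\pm$ or $z_\pm$ is plentiful, and exchanges within the pair supply the small jump instead.

**Theorem 2.** *For each $g\ge1$ there is a constant $C_g$ such that, for every fixed $\varepsilon\in(0,1]$ and all sufficiently large $n$, the block protocol with $\tau=\varepsilon/C_g$ is $\varepsilon$-DP.*

*Proof.* Fix $x$. Implied constants depend only on $g$, and $n$ is large in terms of $g$ and $\tau$.

A *move* is an integer vector $v$ indexed by the letters other than $x$. Its *value* is $\sum_yv_y(y-x)$. A move of value zero becomes a relation when we set $v_x=-\sum_{y\ne x}v_y$.

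The proof uses a family $\mathcal U$ of $O(1)$ relations, each with entries of size $(\log n)^{O(1)}$. The family depends only on $x$ and the parameters. Put $G(h)=1+\sum_{u\in\mathcal U}r_u(h)$. By (1), $\mathbb E[G\mid S]=O(1)$.

For a histogram $h$, let $\alpha=h_x/N$ and $\beta=h_{\bar x}/\lambda$. We bound $|\beta-\alpha|$ in terms of $G(h)$. Until Step 4, assume $h_x\ge\sqrt N$.

Put $f=\ln(1/\alpha)$ and $\Gamma=1+f+\ln G(h)$. Define the *cost* of a move by
$$\kappa(v)=\sum_{y:\,v_y\neq0}v_y\Big(\ln\frac{h_y+v_y}{w_y}+f\Big),$$
where $y$ ranges over letters other than $x$. Set $\kappa(v)=\infty$ if $h_y+v_y\le0$ for some $y$ with $v_y<0$. The multinomial formula gives $\ln r_u(h)\ge-\kappa(u)-2u_x^2/h_x$. Therefore
$$\kappa(u)\ge-\Gamma\qquad(u\in\mathcal U).\tag{3}$$

Let $v$ be a move on decoys with integer value $V\ne0$. If $V$ has the sign of $\bar x-x$, then $v-|V|[\bar x]$ is a relation, and (3) gives
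$$h_{\bar x}\le|V|+\lambda\alpha\,e^{(\kappa(v)+\Gamma)/|V|}.\tag{4}$$
If $V$ has the opposite sign, the relation $v+|V|[\bar x]$ gives
$$h_{\bar x}\ge-|V|+\lambda\alpha\,e^{-(\kappa(v)+\Gamma)/|V|}.\tag{5}$$

Call a block *bounded* if $\ln(h_y+1)=O(a+\Gamma)$ for its five letters. Call it *smooth* if, for each sign, some move on its letters has an integer value $V$ of that sign, with $m/2\le|V|\le2m$ and cost $O(L+\Gamma)$. Block $g$ is bounded because $a_g=\ln n$. Note that $\ln c$, $\ln\lambda$ and the logarithms of the inverse weights of a block are all $O(L)$.

*Step 1: a bounded block is smooth.* If $\Gamma\ge a$, the moves $[y_\pm]+[y_0]$ have value $\pm m-2x$ and cost $O(\Gamma)$. So assume $\Gamma<a$.

*Case (i): one of $y_+,y_-,z_+,z_-$ has count at least $a^{20}$.* Give that letter index 1 and its partner index 2. Let $d_1,d_2$ be these letters minus $x$, and let $w$ be their common weight. The numbers $d_1,d_2$ have the same sign and absolute value at least $a^2/2$, and $d_1/d_2=1+o(1/a)$.

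Some move on this pair has value $2m$. For $y_\pm$ it is $[y_+]-[y_-]$. For $z_\pm$, both $2c$ and the integer $q(z_+-x)\equiv-KQ-qx\pmod{c'}$ are values of moves. The second is not divisible by $c'$, so their greatest common divisor divides $2m$.

Fix $V=\pm2m$. The integer move $\zeta=(q|d_2|,-q|d_1|)$ has value zero. Every move on the pair of value $V$ has the form $s\zeta+(V/d_1,0)$ with $s$ real. By adding multiples of $\zeta$, we obtain one such move with $s\in[1,2)$ and one with $s\in(-2,-1]$. Their entries have absolute value at most $a^5$.

Suppose the partner has count at least $a^{10}$. Let $\xi_j=\ln(h_j/w)+f=O(a)$, where $h_1,h_2$ are the two counts. The cost of either move is
$$s\,\zeta\cdot\xi+(V/d_1)\xi_1+O(1)=s\,\zeta\cdot\xi+O(1).$$
This is at most $O(1)$ for one of the two choices of $s$.

Otherwise take $s<0$. The move removes $t$ copies of letter 1 and adds $t'=t(1+o(1/a))$ copies of letter 2. Since $\ln(1/w)+f=O(a)$, its cost is at most $-19t\ln a+11t'\ln a+o(t)<0$.

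*Case (ii): these four counts are below $a^{20}$.* Their logarithms, after adding $K$, are $O(b)$. The moves $[z_\pm]+K[y_\pm]$ have value $\pm(c+Km)-x(K+1)$, of absolute value between $c/2$ and $2c$. Their cost is $O(K(b+\Gamma))$. Since $c\ge Kb$, inequality (4) gives $\ln(h_{\bar x}+1)=O(L+\Gamma)$.

Next apply (3) to the relation $[z_+]+[z_-]-2K[y_0]+(2K-2)x[\bar x]$. If $h_{y_0}>2K$, it gives
$$2K\ln(h_{y_0}-2K)\le O(b+\Gamma)+O(K(L+\Gamma)).$$
Hence $\ln(h_{y_0}+1)=O(L+\Gamma)$.

Finally, let $t=(c+Km\mp x(K+1))/(2m)$. This is an integer because $c'$ and $K$ are odd and $2m\mid K+1$. It satisfies $K^2/4\le t\le c$, and $[z_\pm]+(K-t)[y_\pm]+t[y_\mp]$ is a relation. If $h_{y_\pm}>t$, its cost is at most
$$O(K(b+\Gamma))-t\ln\frac{h_{y_\pm}-t}{h_{y_\mp}+t}.$$
By (3), it follows that
$$\ln(h_{y_\pm}+1)\le\ln(h_{y_\mp}+1)+O(L+\Gamma).$$
If $h_{y_\mp}\ge2$, the move $[y_\pm]-[y_\mp]$ therefore has cost $O(L+\Gamma)$. If $h_{y_\mp}\le1$, the move $[y_\pm]+[y_0]$ does. This completes Step 1.

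*Step 2: if block $i>1$ is smooth, then block $i-1$ is bounded.* Since $m_i=\lceil L_i^2\rceil$ and $\ln L_i=a_{i-1}$, inequality (4) gives $\ln(h_{\bar x}+1)=O(a_{i-1}+\Gamma)$.

Let $y$ be a letter of block $i-1$. Take the move $v$ supplied by smoothness whose value $V$ has the sign of $y-x$. The number $q_{i-1}(y-x)$ is an integer of absolute value at most $a_{i-1}^5$. So there are a multiple $t$ of $q_{i-1}$ and an integer $r\in[0,a_{i-1}^5]$ for which $v+r[\bar x]-t[y]$ is a relation. Here $L_i^{3/2}\le t\le2m_i$.

If $h_y>t$, then (3) gives
$$t\ln(h_y-t)\le O(L_i+\Gamma)+r\cdot O(a_{i-1}+\Gamma)=O(t\Gamma).$$
Thus $\ln(h_y+1)=O(a_{i-1}+\Gamma)$.

*Step 3: the first block.* By Steps 1 and 2, block 1 is smooth. Write $m=m_1$. Inequalities (4) and (5) give
$$|\beta-\alpha|\le2\tau+\alpha\big(e^{C(L_1+\Gamma)/m}-1\big)$$
for some $C=C(g)$. Substitute the definition of $\Gamma$, and use $\alpha^{1-C/m}\le\alpha+C/m$ and $\alpha\le1$. We obtain
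$$|\beta-\alpha|\le2\tau+(1+C/m)\,e^{2C\tau}G^{C/m}-1.\tag{6}$$

*Step 4: the case $h_x<\sqrt N$.* In block 1, take the move $v=[y_\pm]+[y_0]$ whose value $V$ has the sign of $\bar x-x$. The relation $u=v-|V|[\bar x]$ adds $|V|-2$ copies of $x$. If $h_{\bar x}>|V|$, then
$$G\ge r_u(h)\ge\Big(\frac{h_{\bar x}-|V|}\lambda\Big)^{|V|}(m^2N)^{-2}\Big(\frac{\sqrt N}2\Big)^{|V|-2}\ge\Big(N^{1/4}\,\frac{h_{\bar x}-|V|}\lambda\Big)^{|V|}.$$
Hence $|\beta-\alpha|\le\max\{\alpha,\beta\}\le2\tau+N^{-1/4}G$.

Add this bound to (6) and take conditional expectations. Since $m\to\infty$, Jensen's inequality gives $\mathbb E[G^{C/m}\mid S]\le1+o(1)$, uniformly in $S$. Thus
$$\mathbb E\big[|\beta-\alpha|\,\big|\,S\big]\le4\tau+e^{2C\tau}-1+o(1).$$
This is below $\varepsilon/2$ when $C_g$ is large, and Lemma 1 applies. ∎

## V. ACCURACY ANALYSIS

### A. Accuracy of the Two Protocols

**Theorem 3.** *(a) If $\varepsilon\le1$ and $n\ge3000\,\ell_p(n)/\varepsilon^2$, the ladder protocol is $\varepsilon$-DP and unbiased, and has MSE $O(\ell_p(n)/\varepsilon^2)$ with an absolute constant.*

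*(b) Under the assumptions of Theorem 2, the block protocol has MSE $O_g(\ell_{3g}(n)/\varepsilon^2)$.*

*Proof.* (a) We have $\lambda\le N/2$, so Theorem 1 applies, and $\mathbb ER(1)-\mathbb ER(0)=(N-\lambda)/Z\ge1/4$. Also $\rho_im_i^2=2^{1-i}K_1^2/L$. Therefore
$$\operatorname{Var}R(1)=\operatorname{Var}R(0)\le(\lambda+4K_1^2/L)/N=O\big(L/(\varepsilon^2N)\big),$$
which proves the claim.

(b) The estimator $(ZH_1-n\lambda)/(N-\lambda)$ is unbiased and has variance $O(\lambda+g)$. The analyzer's output differs from it by $(1+o(1))\sum_i(\Delta_i+(W_i-\hat W_i)M_i)$. The choice of weights gives $\mathbb E\Delta_i^2=O(1)$.

The number $t$ of decoys sent from a block is binomial with mean at most 10. We have $|W-\hat W|\le2Kt$, and $W\ne\hat W$ requires $t\ge q/(2K)\ge a$. Hence
$$\mathbb E[(W-\hat W)^2M^2]\le4K^2M^2\sum_{t\ge a}t^2\,10^t/t!=o(1).$$
Finally, $\lambda=O_g(L_1/\varepsilon^2)$. ∎

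### B. Lower Bound in Any Abelian Group

The next theorem shows that the ladder is optimal among symmetric protocols. The proof tracks the dimension of the space spanned by short relations. Privacy forces a new independent relation each time the permitted length is exponentiated, and there is room for only $k-1$ of them. A symmetric alphabet has used up about half of this room from the start.

**Theorem 4.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $n^{-1/4}\le\varepsilon\le1$. Every $\varepsilon$-DP counting protocol with $k\ge3$ letters has MSE*
$$V\ge c_0\,\frac{\ell_p(n)}{k^4\varepsilon^2},$$
*where $p=k-2$ in general and $p=(k-2)/2$ if the protocol is symmetric.*

We first fix notation. Let $D=\lfloor1/\varepsilon\rfloor$. Datasets at distance $D$ give output laws within a factor $e$ of each other. These laws have a common part of mass at least $1/e$, so $V\ge D^2/(4e)$. Put $U=11V/D^2\ge1$. It suffices to prove $U=\Omega(\ell_p(n)/k^4)$, so we may assume $k,U\le\ln n$. Put
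$$T_0=300k^2U,\qquad T_1=2\cdot10^4\,T_0 .$$

Partition $Y$ into $A$ and $B$ so that $P_0\ge P_1$ on $A$ and $P_1\ge P_0$ on $B$. Let $a$ and $b$ be most likely letters under $P_0$ and $P_1$, respectively. By (2), $a\in A$ and $b\in B$. In the symmetric case, make these choices so that $B=\bar A$ and $b=\bar a$.

Let $J=Y\setminus\{a,b\}$ and $\gamma=[b]-[a]$. For $y\in J$, put $s_y=[y]-[a]$ if $y\in A$, and $s_y=[y]-[b]$ if $y\in B$. Every vector $v$ whose coordinates sum to zero can be written as
$$v=t(v)\gamma+\sum_{y\in J}v_ys_y,\qquad t(v)=\sum_{y\in B}v_y .$$
With $r_y=n\max\{P_0(y),P_1(y)\}$, define for such $v$ and for $\theta\in\mathbb R^J$
$$\|v\|=\max_{y\in J}\frac{|v_y|}{\sqrt{1+r_y}},\qquad\|\theta\|_*=\sum_{y\in J}|\theta_y|\sqrt{1+r_y},\qquad\Lambda_\theta(v)=\frac{t(v)}D+\sum_{y\in J}\theta_yv_y .$$

Let $\mathcal W_T$ be the real span of the relations with $|t(v)|\le10DT$ and $\|v\|\le10T$. Write $H^j$ and $S^j$ for the histogram and the sum when $j$ inputs are one, and let $j_0=\lfloor n/2\rfloor$.

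The first lemma records what accuracy implies about relations.

**Lemma 3.** *No relation satisfies both $\|v\|\le1/(12k)$ and $DT_0\le|t(v)|\le\sqrt{n/k}/8$.*

*Proof.* Let $H$ be the histogram of $n'\ge n/4$ users who hold $x$. With respect to $H+[R(x)]$, the law of $H+[y]$ has density $h_y/((n'+1)P_x(y))$. By Cauchy–Schwarz, their total variation distance is at most $(nP_x(y))^{-1/2}$. Further users cannot increase it. For $j_0\le j\le j_0+\sqrt n$, this gives
$$d_{TV}(H^{j+1},H^j+\gamma)\le2\sqrt{k/n},\qquad d_{TV}(H^j+s_y,H^j)\le2/\sqrt{r_y}.$$

Suppose $v$ is such a relation, with $t=t(v)>0$. If $v_y\ne0$ for $y\in J$, then $r_y\ge1$ and $|v_y|\le\sqrt{2r_y}/(12k)$. The triangle inequality gives $d_{TV}(H^{j_0+t},H^{j_0}+v)\le1/2$. Since $v$ is a relation, $d_{TV}(S^{j_0+t},S^{j_0})\le1/2$.

On the other hand, $t\ge5\sqrt V$. By Chebyshev's inequality for the analyzer's output, this distance is at least $1-8V/t^2>1/2$, a contradiction. ∎

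The second lemma records what privacy implies.

**Lemma 4.** *If $T_1e^{5\|\theta\|_*}\le T\le\sqrt n$, then $\Lambda_\theta$ does not vanish identically on $\mathcal W_T$.*

*Proof.* Suppose it does. Put $\Theta=\|\theta\|_*$ and $\theta_a=\theta_b=0$, and define
$$\varphi_0(y)=4\theta_y+4\cdot\mathbf 1_B(y)/D,\qquad\varphi_1=\varphi_0-4/D .$$
Then $\varphi_0\cdot v=4\Lambda_\theta(v)$ whenever the coordinates of $v$ sum to zero. Let $Z_x=\mathbb Ee^{\varphi_x(R(x))}$ and $Q_x=P_xe^{\varphi_x}/Z_x$.

By (2), $nP_0(B)+nP_1(A)\le D^2T_0$. Hence $n\,\mathbb E\varphi_x(R(x))^2\le32(\Theta^2+T_0)$. The function $\psi(u)=ue^u-e^u+1$ satisfies $0\le\psi(u)\le u^2e^{|u|}/2$. Using $1+\Theta^2\le e^\Theta$, we get
$$Z_x\,\mathrm{KL}(Q_x\|P_x)+\psi(\ln Z_x)=\mathbb E\psi(\varphi_x(R(x)))\le\frac{16e^{4\Theta+4}(\Theta^2+T_0)}n\le\frac T{20n}.$$
The right side is at most $1/(20D^2)$, while $\psi(u)\ge1/(2eD^2)$ for $|u|\ge1/D$. So $|\ln Z_x|<1/D$ and $\mathrm{KL}(Q_x\|P_x)\le eT/(20n)$.

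Put $F(h)=e^{\varphi_0\cdot h}/\mathbb Ee^{\varphi_0\cdot H^{j_0+D}}$, and let $Q$ have density $F$ with respect to the law of $H^{j_0+D}$. Then
$$\mathbb EF(H^{j_0})=\Big(\frac{Z_0}{e^{4/D}Z_1}\Big)^D\le e^{-2},\qquad\mathbb E_Q\ln F\le eT/20 .$$
Since $\mathbb E_Q(\ln F)_-\le1$, Markov's inequality gives $Q(F>e^{T/2})\le0.3$.

Let $\mathcal K$ be the set of histograms $h$ such that $v=h-\mathbb EH^{j_0}$ satisfies $|t(v)|\le5DT$ and $\|v\|\le5T$. For every dataset, $\operatorname{Var}H_y\le r_y$ and $\operatorname{Var}\sum_{y\in B}H_y\le D^2T_0$. Changing $D$ inputs shifts the corresponding means by at most $\sqrt{r_y}$ and $D$.

By Bernstein's inequality, each of these counts lies within $2\sqrt{T\cdot\mathrm{Var}}+2T$ of its mean, except with probability $2e^{-2T}$. So each of $H^{j_0}$ and $H^{j_0+D}$ lies outside $\mathcal K$ with probability at most $e^{-T}$. It follows that $E=\mathcal K\cap\{F\le e^{T/2}\}$ satisfies $Q(E)\ge0.7-e^{-T/2}>0.6$.

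Two histograms in $\mathcal K$ with the same sum differ by an element of $\mathcal W_T$, so $F$ agrees on them. We may therefore define $\Phi(s)=F(h)$ if $s$ is the sum of some $h\in E$, and $\Phi(s)=0$ otherwise. Group privacy gives
$$0.6<\mathbb E\Phi(S^{j_0+D})\le e\,\mathbb E\Phi(S^{j_0})\le e\,(e^{-2}+e^{T/2}e^{-T})<0.4,$$
a contradiction. ∎

Accuracy, in turn, supplies a vanishing functional of moderate norm.

**Lemma 5.** *If $T\ge T_1$ and $T^{2k}\le n^{1/4}$, then $\Lambda_\theta$ vanishes on $\mathcal W_T$ for some $\theta$ with $\|\theta\|_*\le T^{2k-2}$.*

*Proof.* Put $\Theta=(300k^2T)^{k-1}\le T^{2k-2}$. By the Hahn–Banach theorem, it suffices to show that $|t(w)|/D\le\Theta\|w\|$ on $\mathcal W_T$. Suppose instead that some $w\in\mathcal W_T$ has $t(w)=D$ and $\|w\|<1/\Theta$.

Let $I=\lceil240k^2T\rceil^{k-2}$. Choose a basis of $\mathcal W_T$ among the relations that define it. For $0\le i\le I$, round the coefficients of $11kTi\,w$ in this basis to obtain a relation $v_i$. Each rounding error has $|t|\le5kDT$ and $\|\cdot\|\le5kT$.

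By the pigeonhole principle, two of the errors are within $1/(24k)$ of each other in $\|\cdot\|$. The difference $v$ of the two corresponding relations satisfies
$$kDT\le|t(v)|\le21kDTI\le\frac{\sqrt{n/k}}8,\qquad\|v\|\le\frac1{24k}+\frac{11kTI}\Theta\le\frac1{12k}.$$
This contradicts Lemma 3. ∎

*Proof of Theorem 4.* In the general case let $\mathcal F=\{0\}$. In the symmetric case let $\mathcal F$ be spanned by the relations $s_y+s_{\bar y}$ for $y\in A\cap J$. In both cases $\dim\mathcal F=k-2-p$, $\mathcal F\subset\mathcal W_{T_1}$, and $t$ vanishes on $\mathcal F$.

Define $T_2=\exp(1201kT_1)$ and $T_{i+1}=\exp(T_i^{2k})$ for $i\ge2$. Suppose that $T_{p+1}^{2k}\le n^{1/4}$.

Lemma 4 with $\theta=0$ gives a relation $v\in\mathcal W_{T_1}$ with $0<t(v)\le10DT_1$. After taking a multiple, $DT_1\le t(v)\le10DT_1$. In the symmetric case, subtract relations in $\mathcal F$ so that $v_y=0$ on $B\cap J$. By Lemma 3, some $y\in J$ has $\sqrt{1+r_y}<12k|v_y|$.

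Put $\theta_y=-t(v)/(Dv_y)$, and in the symmetric case put $\theta_{\bar y}=-\theta_y$. Let all other coordinates be zero. Then $\|\theta\|_*\le240kT_1$, and $\Lambda_\theta$ vanishes on $\mathcal F+\mathbb Rv$. Lemma 4 gives
$$\dim\mathcal W_{T_2}\ge\dim\mathcal F+2=k-p .$$

For $2\le i\le p$, Lemmas 5 and 4 give $\dim\mathcal W_{T_{i+1}}>\dim\mathcal W_{T_i}$. Hence $\mathcal W_{T_{p+1}}$ has the full dimension $k-1$ and contains $\gamma$. This contradicts Lemma 5, because $\Lambda_\theta(\gamma)=1/D$ for every $\theta$.

Therefore $T_{p+1}^{8k}>n$. Since $\ln T_{i+1}^{8k}\le T_i^{8k}$ for $i\ge2$, we obtain $\ln T_2^{8k}\ge\ell_p(n)$. The left side is $O(k^4U)$. ∎

### C. At Most Four Real Letters

For the alphabet size used in [3], the symmetry assumption can be removed. The upper bounds matching the next theorem come from randomized response and from the ladder with $p=1$.

**Theorem 5.** *Let $\varepsilon\le1$. An $\varepsilon$-DP counting protocol with real letters has MSE $\Omega(n)$ if $k\le3$, and MSE $\Omega(\log n)$ if $k=4$.*

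*Proof.* Let $V\ge1$ bound the MSE. If $y$ is the largest or smallest letter, then $S=ny$ only when everyone sends $y$. So $P_0(y)$ and $P_1(y)$ are positive and within a factor $e$ of each other. By (2), both are at most $4eV/n$. If $k\le3$, at most one letter remains, and (2) gives $4V/n\ge1-8eV/n$. Thus $V=\Omega(n)$.

Let $k=4$, and suppose $V\le c_1\ln n$ for a small constant $c_1$. By (2), one middle letter has probability $1-O(V/n)$ under $P_0$, and the other does under $P_1$. Map them affinely to 0 and 1, so that the extreme letters become $u>1$ and $-v<0$. Replacing $(x,y)$ by $(1-x,1-y)$ if necessary, assume $v\ge u-1$.

Choose $\theta>0$ with $P_0(u)e^{\theta u}=1/100$, and put $Z_x=\mathbb Ee^{\theta R(x)}\ge1-o(1)$. Privacy applied to $\mathbb Ee^{\theta S}$ gives $Z_1\le eZ_0$. Since $Z_1\ge(1-o(1))e^\theta$ and $Z_0\le1.01+o(1)e^\theta$, we get $e^\theta\le3$. Consequently $u-1\ge\frac12\ln n$.

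The tilted laws $Q_x(y)=P_x(y)e^{\theta y}/Z_x$ satisfy
$$Q_0(1)=O(V/n),\quad Q_1(0)=o(1),\quad Q_1(u)\le0.03,\quad Q_x(-v)=O(V^2/n^2).$$
The last bound uses $e^{-\theta v}\le3e^{-\theta u}=O(V/n)$.

Draw the messages from these tilted laws, for the datasets $X=(0,\dots,0)$ and $X'=(0,\dots,0,1)$. The tilt is a function of the sum. So every event about $S$ is at most $eZ_1/Z_0\le e^2$ times as likely under $X$ as under $X'$.

Let $\pi$ be the probability that the first $n-1$ messages sum to an element of $u\mathbb Z$. This happens whenever they all lie in $\{0,u\}$, so $\pi\ge e^{-O(V)}\ge n^{-1/4}$. Under $X$, the event $S\in u\mathbb Z$ has probability at least $(1-o(1))\pi$.

Under $X'$, this event can occur in only three ways.

- The last user sends 0 or $u$. This contributes at most $(0.03+o(1))\pi$.
- Somebody sends $-v$. This has probability $O(V^2/n)$.
- The last user and at least $u-1$ others send 1. The number of those others is binomial with mean $O(V)$, so this has probability at most $n^{-1/2}$ when $c_1$ is small.

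Since $0.03e^2<1$, we conclude that $\pi=O(n^{-1/2})$, a contradiction. ∎

## VI. RELATED WORK

The aggregation model and the four-letter example that motivated this paper are due to Wei et al. [3]. The closest earlier result is that of Ghazi et al. [4]. Their pure-DP shuffle protocol can be read as an aggregation protocol with $O(\varepsilon^{-1}\log n)$ letters and absolute error $\tilde O(\varepsilon^{-3/2})$. To our knowledge, this was the smallest alphabet known to give error independent of $n$. Cheu and Yan [5] and Ghazi, Kumar and Manurangsi [6] obtained error $O(1/\varepsilon)$ with larger or unbounded message spaces. Theorem 3(a) reaches that error with $2\log^*n+2$ letters, once $n\ge3000/\varepsilon^2$.

Several of our tools have precedents. Input-independent messages are the privacy blanket of Balle et al. [8], and [4] uses a wide input-independent component to protect the tails of the sum. The observation that pure DP bounds a ratio of moment generating functions is also from [4]. We use it in Theorem 5, and Lemma 4 is a version that involves only short relations. Inequality (2) is stated by Shvets [7], following an argument in [8]. Moves between histograms with a common linear statistic are standard in algebraic statistics [9].

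Harrison and Manurangsi [10] use noise at several scales to handle large sensitivity, with unbounded noise shares. The Poisson binomial mechanism [11] has a small alphabet but targets Rényi and approximate DP. For shuffling, Feldman, McMillan and Talwar [12] proved amplification to $O(\sqrt{e^{\varepsilon_L}\log(1/\delta)/n})$ with $\delta>0$. Corollary 1 has the same form with $\delta=0$, but it concerns particular randomizers, whereas their bound holds for all.

## VII. CONCLUSION AND FUTURE WORK

For pure-DP counting by aggregation, we determined the optimal error with at most four real letters, and with any fixed number of letters under symmetry. In a symmetric protocol each additional pair of letters buys exactly one logarithm. Asymmetric protocols can buy three logarithms with five letters.

The best rate without symmetry remains open. For large $k$, the number of logarithms attainable lies between $3\lfloor(k-2)/5\rfloor$ and $k-2$. We also do not know whether the gain from asymmetry requires a nonlinear analyzer.

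Our results concern the messages given to an ideal aggregator. A secret-sharing implementation would still send shares long enough to hold the sum. The block protocol is an asymptotic separation and is not intended for practical values of $n$.
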